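# A Dichotomy for Partial Orientations of Complete Graphs with One Linear Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix integers $a\ge c$. We ask whether some edges of a complete graph can be oriented so that at each vertex, $a$ times the out-degree plus $c$ times the in-degree is at most a given bound. We determine the complexity for every $a$ and $c$. The problem is NP-complete when $a>-c>0$ and $c$ does not divide $a$, and it is polynomial otherwise. The hardness carries over to equality constraints. Consequently, if a round-robin league awards $p$ points for a win, $q$ for a draw and none for a loss ($0<q<p$), recognizing its possible point totals is NP-complete whenever neither $q$ nor $p-q$ divides $p$. For the hard cases of the upper bound problem we give a polynomial algorithm that either proves infeasibility or exceeds each bound by at most $|c|-\gcd(a,c)$.

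## 1 Introduction

In a *partial orientation* of an undirected graph each edge is either directed one way or left alone. Gabow [9] studied partial orientations with separate upper bounds on the out-degree $\delta(v)$ and the in-degree $\rho(v)$. We study a single bound that trades one degree against the other.

Fix integers $a,c$, and define the *score* of a vertex as
$$f(v)=a\,\delta(v)+c\,\rho(v).$$
The graph has $n$ vertices, with $r\ge1$ parallel edges joining every two of them. Each vertex has an integer bound $b(v)$. Problem $\mathrm{UB}(a,c)$ asks for a partial orientation with $f\le b$, and problem $\mathrm{EQ}(a,c)$ asks for one with $f=b$. Reversing all edges interchanges $a$ and $c$, so we assume $a\ge c$.

These problems describe round-robin leagues. An oriented edge points from winner to loser, and an unoriented edge is a draw. With $p$ points for a win, $q$ for a draw and none for a loss, team $v$ collects $qr(n-1)+(p-q)\delta(v)-q\rho(v)$ points. So $\mathrm{EQ}(p-q,-q)$ asks whether a list of point totals can occur. Problem $\mathrm{UB}(p-q,-q)$ arises when teams carry points into a final round robin. To see whether a team can still finish first, we let it win all its games and try to keep every other team from passing it.

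### Previous Work

Bounds on the out-degrees of a full orientation can be handled in any graph, by theorems of Hakimi [12] and Frank and Gyárfás [8]. Partial orientations are harder. Gabow [9] showed that orienting the most edges under in- and out-degree bounds is MAXSNP-hard. He gave a $3/4$-approximation, improved to $4/5-\epsilon$ by Cygan and Kociumaka [4], and he pointed out how few exactly solvable cases were known. Pálvölgyi [19] proved NP-completeness for prescribed degrees. For an arbitrary graph of remaining games, Kern and Paulusma [15] showed that the upper bound problem is NP-complete whenever $0<q<p$ and $p\ne2q$; see also [2]. All these reductions encode their input in the graph.

A complete graph encodes nothing, and the input is just one number per vertex. The classical problems of this kind are easy. Examples are degree sequences [11, 13], scores of tournaments [16], and scores when $p=2q$ [1]. The hard realization problems we know of either prescribe two or more numbers per vertex [3, 6] or concern triples of vertices [5]. Iványi raised the recognition problem for the football rule $(p,q)=(3,1)$; see [14, 19, 20]. We know of no earlier hardness result for the point totals of a complete league, under any win-draw-loss rule.

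### Our Results

Our main result (Theorem 4.4) classifies $\mathrm{UB}(a,c)$ for all $a\ge c$ and every fixed $r$.

| Coefficients | Complexity of $\mathrm{UB}(a,c)$ |
|---|---|
| $c\ge0$, or $a+c\le0$ | polynomial |
| $a>-c>0$ and $c$ divides $a$ | polynomial |
| $a>-c>0$ and $c$ does not divide $a$ | NP-complete |

So the boundary is arithmetic. Upper bounds are easy for $(p,q)=(3,1)$, although this rule is hard in general graphs. They are hard for $(5,2)$, and also for $(301,100)$.

The same reduction shows that recognizing point totals is NP-complete when $0<q<p$ and neither $q$ nor $p-q$ divides $p$ (Corollary 4.5). These rules therefore have no good characterization in the style of Landau's theorem [16], unless NP = coNP.

In the hard cases of UB we can either prove infeasibility or meet every bound to within $|c|-\gcd(a,c)$ (Theorem 3.3). This error is smaller than the additive integrality gap of the natural LP. When $|c|=2\gcd(a,c)$ it is optimal unless P = NP.

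We leave three questions aside. We do not classify EQ for the remaining coefficients, which include the football rule. We do not know if the additive error is optimal when $|c|>2\gcd(a,c)$. Finally, our algorithms address feasibility and do not maximize the number of oriented edges.

Section 2 covers the polynomial cases, Section 3 gives the additive approximation, and Section 4 gives the integrality gap and the reduction. Running times are polynomial in $n$, $r$ and the length of $b$. We write $V$ for the vertex set, $w(S)$ for $\sum_{v\in S}w(v)$, and $t^+$ for $\max\{t,0\}$. A partial orientation with $f\le b$ is *feasible*, and $b$ is *feasible* if one exists.

## 2 The Basic Algorithms

### 2.1 Cases Solved by Flow

Let $D=r(n-1)$. If $c\ge0$, leaving every edge unoriented minimizes all scores. If $a\le0$, orienting an edge raises no score, so we may orient them all. Then $f=cD+(a-c)\delta$, and the problem concerns only upper bounds on out-degrees [12].

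The case $0<a\le-c$ uses the following lemma. Call $\delta(v)-\rho(v)$ the *imbalance* of $v$.

**Lemma 2.1** *Suppose $a+c\le0$. Any partial orientation can be changed so that its unoriented edges form a matching, without changing an imbalance or raising a score.*

**Proof:** Suppose $v$ is on two unoriented edges, leading to $x$ and $y$. If $x=y$, orient the two edges oppositely. If $x\ne y$ and an edge between $x$ and $y$ is unoriented, orient the resulting triangle cyclically. Otherwise some edge is oriented, say, from $x$ to $y$. Unorient it and orient the path $x,v,y$.

Each step reduces the number of unoriented edges. It changes each pair $(\delta,\rho)$ by $(0,0)$ or $(1,1)$, and so changes each score by $0$ or $a+c$. □

When the unoriented edges form a matching, a vertex of imbalance $t$ has score
$$a\lfloor(D+t)/2\rfloor+c\lfloor(D-t)/2\rfloor.$$
This is nondecreasing in $t$, since $a>0>c$. So by the lemma, the bounds $b$ are equivalent to upper bounds on the imbalances. That is an integral flow problem in a complete digraph with capacities $r$, where opposite flows are cancelled.

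### 2.2 Tables

From now on $a>-c>0$. Divide the coefficients and bounds by $\gcd(a,c)$, and round the bounds down. The score becomes
$$f(v)=\alpha\,\delta(v)-\beta\,\rho(v),\qquad \alpha>\beta\ge1,\quad\gcd(\alpha,\beta)=1.$$
Thus $c$ divides $a$ exactly when $\beta=1$.

A *table* is a $V\times V$ matrix with entries in $\{0,\dots,r\}$. We view it as a digraph that may have loops and opposite edges. Its row sums are $\delta$ and its column sums are $\rho$. Scores and feasibility are defined as before.

**Lemma 2.2** *By decreasing entries, any table can be turned into an acyclic partial orientation without raising a score.*

**Proof:** Repeatedly delete a directed cycle, counting loops and cycles of length 2. Each score on the cycle falls by $\alpha-\beta$. □

Tables allow a simple exchange. Suppose $\delta(x)-\delta(y)\ge k\ge0$. Then we can *move $k$ units from row $x$ to row $y$* without changing any column sum, using the columns where row $x$ exceeds row $y$. The same holds with rows and columns interchanged.

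### 2.3 A Greedy Rule

Assume $\beta=1$. The algorithm is in the spirit of Havel and Hakimi [11, 13].

If all bounds are nonnegative, stop. Otherwise let $v$ have the smallest bound, and repeat the following step $-b(v)$ times. Among the vertices joined to $v$ by an unoriented edge, choose $x$ with the largest current bound, orient an edge from $x$ to $v$, and decrease $b(x)$ by $\alpha$. Report infeasibility if no such $x$ exists. After these steps delete $v$ and recur.

**Lemma 2.3** *Let $\beta=1$ and let $b$ be feasible.*

*(i) If $b(x)-b(y)\ge\alpha$, then $b$ stays feasible when $b(x)$ is decreased by $\alpha$ and $b(y)$ is increased by $\alpha$.*

*(ii) If $v$ has the smallest bound and $b(v)<0$, then some feasible partial orientation has $\delta(v)=0$ and $\rho(v)=-b(v)$.*

**Proof:** (i) Take a feasible table and let $j=f(x)-b(x)+\alpha$. Then $j\le\alpha$, and we can assume $j>0$. If $\delta(x)>\delta(y)$, move one unit from row $x$ to row $y$. Otherwise
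$$\rho(y)-\rho(x)\ge f(x)-f(y)\ge j+b(x)-\alpha-b(y)\ge j,$$
and we move $j$ units from column $y$ to column $x$. Either way the table meets the new bounds. Apply Lemma 2.2.

(ii) Take an acyclic feasible partial orientation. Some vertex $t$ has $\delta(t)=0$. Suppose $k=\delta(v)>0$, and let $j=(\alpha k-\rho(t)-b(t))^+$. Feasibility at $t$ gives $j\le\alpha k$. If $j>0$ then
$$\rho(v)-\rho(t)\ge\alpha k-b(v)-\rho(t)\ge j.$$
Move $k$ units from row $v$ to row $t$, and $j$ units from column $v$ to column $t$. The score of $v$ changes by $j-\alpha k\le0$, and the new score of $t$ is at most $b(t)$.

Lemma 2.2 now gives a feasible partial orientation with $\delta(v)=0$. Unorient edges entering $v$ until $\rho(v)=-b(v)$. This raises no other score. □

**Theorem 2.4** *For $\beta=1$ the greedy rule finds a feasible partial orientation whenever one exists.*

**Proof:** Any output is clearly feasible. We show that one round preserves feasibility.

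Take the orientation of Lemma 2.3(ii), and let it have $m(x)$ edges from $x$ to $v$. Then $b'=b-\alpha m$ is feasible on $V-v$. Also $-b(v)\le r(n-1)$, so the round does not fail. Let it orient $g(x)$ edges from $x$ to $v$.

If $m\ne g$, choose $x,y$ with $m(x)<g(x)$ and $m(y)>g(y)$. Vertex $y$ was available when the algorithm last chose $x$. Hence
$$b'(x)\ge b(x)-\alpha(g(x)-1)\ge b(y)-\alpha g(y)\ge b'(y)+\alpha.$$
By Lemma 2.3(i) we can increase $m(x)$ and decrease $m(y)$ by one, keeping $b-\alpha m$ feasible. Repeating this shows that $b-\alpha g$ is feasible. □

## 3 The Refined Algorithm

For $\beta>1$, no whole number of incoming edges compensates exactly for one outgoing edge, so the exchange above fails. We therefore keep the out-degrees integral and let the in-degrees be fractional. We solve this relaxation exactly and then round the in-degrees down.

Let $w$ be an integer vector of proposed out-degrees. Vertex $v$ then needs in-degree at least
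$$\lambda_w(v)=(\alpha w(v)-b(v))/\beta.$$
For $0\le k\le n$ define
$$\psi_w(k)=\Big\lceil\sum_v\big(\lambda_w(v)-r(n-k)\big)^+\Big\rceil=\max_{X\subseteq V}\Big(\lceil\lambda_w(X)\rceil-r(n-k)|X|\Big).$$
The second form shows that $\psi_w$ is nonnegative, nondecreasing and convex. Say that a vector $w$ *covers* a function $\psi$ if $w(S)\ge\psi(|S|)$ for all $S\subseteq V$.

**Lemma 3.1** *(i) The out-degree vector $w$ of a feasible partial orientation covers $\psi_w$.*

*(ii) Given an integer vector $w$ that covers $\psi_w$, we can find a partial orientation with $f\le b+\beta-1$ in polynomial time.*

**Proof:** (i) Let $|S|=k$. At least $\lambda_w(v)$ edges enter $v$, and at most $r(n-k)$ of them come from outside $S$. The rest are counted in $w(S)$. Sum over $v$.

(ii) Let $l(v)=\lfloor\lambda_w(v)\rfloor^+$. For all $S,X\subseteq V$ the hypothesis gives
$$l(X)\le w(S)+r(n-|S|)\,|X|.$$
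These are the cut conditions for a table with row sums at most $w$ and column sums $l$, so a flow computation finds one. Its scores satisfy
$$f(v)\le\alpha w(v)-\beta\lfloor\lambda_w(v)\rfloor\le b(v)+\beta-1.$$
Apply Lemma 2.2. □

The next lemma says that a single cover is best for all values of $k$ at once. It uses the greedy theorem for polymatroids [7], which is as follows. Take an integral polymatroid on $V$ and convex functions $\phi_v$. Start from $w=0$. Among the coordinates that can be increased by 1 within the polymatroid, repeatedly increase one with least $\phi_v(w(v)+1)-\phi_v(w(v))$, breaking ties arbitrarily. The final vector minimizes $\sum_v\phi_v(w(v))$ over the integral bases.

**Lemma 3.2** *Let $\psi$ be integral, nondecreasing and convex, with $\psi(0)=0$ and $\psi(n)\le rn^2$. In polynomial time we can find an integer cover $w^*$ of $\psi$ such that $\psi_{w^*}\le\psi_w$ for every integer cover $w$ of $\psi$.*

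**Proof:** The function $\psi(n)-\psi(n-|S|)$ is the rank function of a polymatroid. Its bases are the covers of $\psi$ with $w(V)=\psi(n)$. Membership can be tested by sorting. Compute $w^*$ greedily, always increasing an eligible coordinate with least $\lambda_w(v)$.

Fix $t$ and consider the objective $\sum_v(\lambda_w(v)-t)^+$. The marginal cost of a coordinate with $\lambda_w(v)=\lambda$ is
$$(\lambda+\alpha/\beta-t)^+-(\lambda-t)^+.$$
This is the same nondecreasing function of $\lambda$ for all vertices. So our computation is a valid greedy run for every $t$, and $w^*$ minimizes all these objectives over the integral bases.

The objectives are nondecreasing in $w$. It remains to see that every integer cover dominates an integral base. Decrease coordinates by 1 as long as the vector remains a cover. At the end each vertex lies in a set $S$ with $w(S)=\psi(|S|)$. Such sets are closed under union, since $\psi(|S|)$ is supermodular. Hence $w(V)=\psi(n)$. □

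The algorithm starts with $\psi=0$ and repeats these steps.

1. If $\psi(0)>0$ or $\psi(n)>rn^2$, report infeasibility.
2. Compute $w^*$ by Lemma 3.2.
3. If $\psi_{w^*}\le\psi$, apply Lemma 3.1(ii) to $w^*$ and stop. Otherwise replace $\psi$ by $\max\{\psi,\psi_{w^*}\}$.

**Theorem 3.3** *Let $a>-c>0$. In polynomial time we can either show that an instance of $\mathrm{UB}(a,c)$ is infeasible, or find a partial orientation with $f\le b+|c|-\gcd(a,c)$.*

**Proof:** The function $\psi$ stays integral, nondecreasing and convex. Each repetition increases one of its values, so there are $O(rn^3)$ repetitions.

Suppose $w$ is the out-degree vector of a feasible partial orientation. We claim that $w$ covers $\psi$ throughout. Indeed if it covers the current $\psi$ then $\psi_{w^*}\le\psi_w$, so it covers $\psi_{w^*}$ by Lemma 3.1(i). Thus step 1 never rejects a feasible instance.

When step 3 stops, $w^*$ covers $\psi_{w^*}$, and the error is at most $\beta-1$. In the original units this is $|c|-\gcd(a,c)$. □

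## 4 Lower Bounds

### 4.1 Integrality Gap

The natural LP, as in [9], gives each edge a nonnegative weight in each direction, with sum at most 1. Take one vertex $v$ with bound $-\alpha\beta$ and $\alpha^2$ vertices with bound 1. Sending weight $1/\alpha$ from each of them to $v$ satisfies the LP.

Consider any integral partial orientation. By Lemma 2.2 we can assume it is acyclic. If it is empty, $v$ exceeds its bound by $\alpha\beta$. Otherwise some vertex has $\rho=0$ and $\delta\ge1$, and exceeds its bound by at least $\alpha-1$. So the additive gap is at least $\alpha-1$, which is more than the error $\beta-1$ of Section 3.

### 4.2 Levels

The NP-hardness proof has three steps. First we make the bounds force a division of the vertices into levels. Next we use partial sums of degrees to carry signals from one level to the next. Finally we arrange the signals to simulate a planar formula. Forcing a block pattern by a tight counting argument, and transmitting information through partial sums, are ideas from discrete tomography [3, 6].

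Partition $V$ into *levels* $V_0,\dots,V_h$. An edge is *short* if it joins consecutive levels, and *long* if its ends are further apart. A partial orientation is *layered* if all long edges point downward, no short edge points upward, and no edge inside a level is oriented. In a layered orientation let $\ell(v)$ be the contribution of the long edges to $f(v)$; it depends only on the partition. Let $\delta',\rho'$ denote degrees in the short edges.

*Nominal degrees* are integer vectors $\delta_0,\rho_0$ with $\delta_0=0$ on $V_0$, $\rho_0=0$ on $V_h$, and $\delta_0(V_{i+1})=\rho_0(V_i)$ for $0\le i<h$. They define the bounds
$$b=\alpha\delta_0-\beta\rho_0+\ell.\tag{1}$$

**Lemma 4.1** *A partial orientation is feasible for (1) if and only if it is layered and some integer vector $z$ has*
$$\delta'=\delta_0+\beta z,\qquad\rho'=\rho_0+\alpha z.\tag{2}$$
*In that case $f=b$, $z$ vanishes on $V_0\cup V_h$, and $z(V_i)=0$ for all $i$.*

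**Proof:** Give the vertices of $V_i$ weight $\pi=(\beta/\alpha)^i$. An edge directed from $V_j$ to $V_i$ contributes
$$\alpha\big((\beta/\alpha)^j-(\beta/\alpha)^{i+1}\big)$$
to $\sum_v\pi(v)f(v)$. This is negative for $j>i+1$, zero for $j=i+1$, and positive for $j\le i$. So the sum is minimized precisely by the layered orientations, and the minimum is $\sum_v\pi(v)\ell(v)$.

By the conditions on nominal degrees, this minimum equals $\sum_v\pi(v)b(v)$. Hence a feasible orientation is layered and has $f=b$. That is, $\alpha(\delta'-\delta_0)=\beta(\rho'-\rho_0)$. Since $\alpha$ and $\beta$ are coprime we get (2). The converse is immediate.

Finally, $\delta'=0$ on $V_0$ and $\rho'=0$ on $V_h$, so $z$ vanishes there. Counting short edges gives $\beta z(V_{i+1})=\alpha z(V_i)$, so each $z(V_i)$ is 0. □

### 4.3 Networks

A *network* has levels $0,\dots,h$, each a nonempty left-to-right list of *wires*. Between levels $i$ and $i+1$ is a left-to-right list of *gates*. Their inputs, read in order, are the wires of level $i$. Their outputs, read in order, are the wires of level $i+1$.

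A *solution* gives each wire an integer value, with value 0 on levels $0$ and $h$, and satisfies every gate. There are three kinds of gate, each with an *offset* $s$.

- A *link* has one input and one or two outputs, or two inputs and one output. Its offset is $0$, $\alpha-\beta$ or $\alpha$. It requires $\alpha x\le\beta y+s$ for each input $x$ and each output $y$.
- An *OR gate* has input $x$, outputs $y,y'$, and offset $0$. It requires $\alpha x\le(\beta-1)y+y'-1$.
- An *AND gate* has inputs $x,x'$, output $y$, and offset $\alpha$. It requires $(\alpha-1)x+x'\le\beta y+\alpha-1$.

**Lemma 4.2** *Given a network, we can construct levels and nominal degrees in polynomial time so that*

*(i) if the bounds (1) are feasible, the network has a solution;*

*(ii) if the network has a 0-1 solution, the bounds (1) are feasible.*

**Proof:** Let $K=100\alpha$. If level $i$ of the network has $k$ wires, $V_i$ consists of $k+1$ *blocks* of $2K$ vertices. Blocks and wires alternate from left to right. Each block has a designated *first* and *second* vertex. A vector $z$ gives each wire a value, namely the sum of $z$ over the blocks to its left in its level.

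*The construction.* Fix $i<h$. Call the vertices of $V_{i+1}$ *rows* and those of $V_i$ *columns*. We define $\delta_0$ on the rows and $\rho_0$ on the columns.

Number the gates between these levels $1,\dots,m$, with offsets $s_j$. A block between the two inputs or the two outputs of gate $j$ is its *inner block*, and has *position* $j$. A gate has at most one inner block. The other blocks of each level get positions $\frac12,\frac32,\dots,m+\frac12$ in order. The two blocks sharing such a position form a *buffer*.

Define a *base orientation* of the edges from rows to columns. If the row has the greater position, all $r$ edges are oriented. If it has the smaller position, none is. Inside each buffer the oriented edges form a simple $K$-regular bipartite graph.

The nominal degree of a row or column is its base degree plus a correction $\epsilon$. The nonzero corrections are as follows.

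- In the inner block of an OR gate, the first vertex has $\epsilon=-1$ and the second has $\epsilon=\beta-1$.
- In the inner block of an AND gate, the first vertex has $\epsilon=1-\alpha$ and the second has $\epsilon=1$.
- The first row of each buffer gets a correction. These are chosen from left to right so that $\epsilon(R_j)-\epsilon(C_j)=s_j$ for each gate $j$, where $R_j$ and $C_j$ are the rows and columns of position less than $j$. The last one is chosen so that all the rows and all the columns have the same total correction.

Thus $\delta_0(V_{i+1})=\rho_0(V_i)$, and every correction has $|\epsilon|\le2\alpha$.

*The slack of a gate.* Given an integer vector $z$, the degrees (2) differ from the base degrees by
$$\eta=\beta z+\epsilon\ \text{ on rows},\qquad\eta=\alpha z+\epsilon\ \text{ on columns}.$$
Let $x$ and $y$ be the values of the leftmost input and output of gate $j$. Then $\eta(R_j)-\eta(C_j)=\beta y-\alpha x+s_j$. Define
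$$\sigma_j=\beta y-\alpha x+s_j+\sum_{\text{inner rows }u}\min\{0,\eta(u)\}-\sum_{\text{inner columns }v}\max\{0,\eta(v)\},\tag{3}$$
where the sums run over the inner block of gate $j$.

Call $z$ *standard* if on each block it is zero, or its only nonzero entry is $+1$ on the first vertex, or its only nonzero entry is $-1$ on the second.

*Claim.* $\sigma_j$ is at most the least slack in the inequalities of gate $j$. Equality holds if $z$ is standard.

For a link with one input and one output this is trivial. Otherwise the sum of $z$ over the inner block is $y'-y$ or $x'-x$, where $y'$ or $x'$ is the second output or input. For a link, the first sum in (3) is therefore at most $\beta\min\{0,y'-y\}$, or the second is at least $\alpha\max\{0,x'-x\}$. Equality holds for standard $z$.

For an OR gate use the following inequalities, valid for all integers $t$:
$$\min\{0,\beta t-1\}\le t-1,\qquad\min\{0,\beta t+\beta-1\}\le t,\qquad\min\{0,\beta t\}\le t.$$
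They apply to the first, second and remaining vertices respectively. They are tight for $t\in\{0,1\}$, $t\in\{-1,0\}$ and $t=0$ respectively. Adding them bounds the first sum in (3) by $y'-y-1$, as required.

For an AND gate use
$$\max\{0,\alpha t+1-\alpha\}\ge t,\qquad\max\{0,\alpha t+1\}\ge t+1,\qquad\max\{0,\alpha t\}\ge t,$$
which are tight in the same cases. So the second sum in (3) is at least $x'-x+1$. This proves the claim.

*Proof of (i).* Take a feasible orientation and its vector $z$ from Lemma 4.1. The wires of levels $0$ and $h$ get value 0.

Fix a gate $j$. Let $Y$ consist of $R_j$ and the inner rows with $\eta<0$. Let $X$ consist of $C_j$ and the inner columns with $\eta>0$. Thus $\sigma_j=\eta(Y)-\eta(X)$.

The quantity $\delta'(Y)-\rho'(X)$ is the number of oriented edges from $Y$ to columns outside $X$, minus the number from rows outside $Y$ to $X$. The base orientation has no edge of the first kind and every possible edge of the second kind. So it minimizes this quantity, which gives $\sigma_j\ge0$. By the claim the gate is satisfied.

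*Proof of (ii).* A 0-1 solution is represented by a standard $z$ that has every $z(V_i)=0$ and vanishes on $V_0\cup V_h$. Then $|\eta|\le3\alpha$. The claim and (3) give $0\le\sigma_j\le2\alpha$.

We realize the degrees (2) separately for each pair of consecutive levels. Start from the base orientation, and make these changes for each gate $j$.

(a) For an inner row $u$ with $\eta(u)>0$, orient $\eta(u)$ edges from $u$ to columns of position $j+\frac12$. If $\eta(u)<0$, unorient $|\eta(u)|$ edges from $u$ to columns of position $j-\frac12$.

(b) For an inner column $v$ with $\eta(v)>0$, orient $\eta(v)$ edges to $v$ from rows of position $j-\frac12$. If $\eta(v)<0$, unorient $|\eta(v)|$ edges to $v$ from rows of position $j+\frac12$.

(c) Orient $\sigma_j$ edges from rows of position $j-\frac12$ to columns of position $j+\frac12$.

An inner block has at most two vertices with $\eta\ne0$. So each gate changes at most $8\alpha$ edges, and enough edges are available. Every inner vertex now has its required degree.

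Consider the change in $\delta'(R_j)-\rho'(C_j)$. It comes from the changed edges with exactly one end in $R_j\cup C_j$. These are the edges unoriented in (a), the edges oriented in (b), and the edges of (c), all for gate $j$. By (3) the change is exactly $\eta(R_j)-\eta(C_j)$.

So the degree adjustments still needed have the same sum on $R_j$ as on $C_j$. They also have the same sum on all rows as on all columns. Taking differences, they have the same sum on the two sides of each buffer.

It remains to replace the regular graph in each buffer by a simple bipartite graph with the adjusted degrees. A buffer is affected by at most two gates. So these degrees are within $19\alpha$ of $K$, and lie in $[4K/5,6K/5]$. The Gale–Ryser theorem [10, 21] says that degrees with equal sums are realizable if, for each $t$, the $t$ largest row degrees sum to at most $\sum\min\{d,t\}$, where $d$ runs over the column degrees.

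For $t\le4K/5$ the right side is $2Kt$, and for $t\ge6K/5$ it is the whole degree sum. In between, the left side is at most $36K^2/25$ and the right side is at least $8K^2/5$. So the condition always holds. We obtain a layered orientation satisfying (2), and it is feasible by Lemma 4.1. □

### 4.4 Hardness

We reduce from satisfiability of formulas with at most three literals per clause and a planar incidence graph. This is NP-complete by Lichtenstein [17].

We can assume that each clause has two or three literals, and each variable has exactly three occurrences, not all of the same sign. To arrange this, first eliminate unit clauses and variables that occur once. Then give each occurrence of a variable its own copy, and join the copies by a cycle of implications in their planar order.

**Lemma 4.3** *Let $\beta\ge2$. Given such a formula, we can construct a network in polynomial time that has a 0-1 solution if the formula is satisfiable, and no solution otherwise.*

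**Proof:** Call a wire *high* if its value is at least 1. We use *signal wires*, meant to be 0 or 1, and *ground wires*, meant to be 0. A network fixes values only on its first and last levels, and wires cannot cross. So the main task is to supply a constant between every two adjacent signals.

A *ground link* is a link with offset 0. If one of its inputs is $\ge0$, so are its outputs. If one of its outputs is $\le0$, so are its inputs. A *signal link* is a link with offset $\alpha-\beta$. If one of its inputs is high, so are its outputs. It accepts any 0-1 values in which no input exceeds an output. Below, a wire not involved in a step passes to the next level through a link of its own kind. The letters $g$ and $t$ denote ground wires.

*The source gadget* turns $g$ into $(g_1,A,g_2,B)$.

1. A ground link turns $g$ into $(g_1,t)$.
2. An OR gate turns $t$ into $(P,Q)$.
3. Signal links turn $P$ into $(A,P')$ and $Q$ into $(Q',B)$.
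4. A link of offset $\alpha$ turns $(P',Q')$ into $g_2$.

Suppose $g\ge0$. Then $g_1,t\ge0$, so $(\beta-1)P+Q\ge1$ and one of $P,Q$ is high. Hence one of $A,B$ is high. One of $P',Q'$ is high too, which forces $g_2\ge0$. In the other direction, $g_1\le0$ implies $g\le0$.

With all ground wires 0, the gadget has 0-1 solutions with $(A,B)=(0,1)$ and with $(A,B)=(1,0)$. The latter is the one place where we use $\beta\ge2$.

*The cap gadget* turns $(g_1,A,g_2,B,g_3)$ into $g$.

1. A ground link turns $g_2$ into $(t_1,t_2)$.
2. Signal links turn $(A,t_1)$ into $A'$ and $(t_2,B)$ into $B'$.
3. An AND gate turns $(A',B')$ into $t$.
4. Two successive ground links merge $(g_1,t,g_3)$ into $g$.

Suppose $g\le0$. Then $g_1,t,g_3\le0$, so $A'$ and $B'$ are not both high. Hence $A$ and $B$ are not both high. Also one of $t_1,t_2$ is $\le0$, which forces $g_2\le0$. In the other direction, $g_1\ge0$ implies $g\ge0$.

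With all ground wires 0, the gadget has a 0-1 solution for each 0-1 pair $(A,B)\ne(1,1)$.

*Operations.* A *front* is a level whose wires alternate between ground and signal, beginning and ending with ground. Three operations lead from one front to the next.

- A *cup* splits a ground wire in two by a ground link, and applies the source gadget to the left copy. It creates two adjacent signals.
- A *cap* applies the cap gadget. It removes two adjacent signals.
- A *join* turns $(g_1,A,g_2,B)$ into $(g,C)$. First apply the source gadget to $g_2$, obtaining $(g_1,A,g',A',g'',A'',B)$. Then apply the cap gadget to the first five wires, obtaining $(g,A'',B)$. Finally turn $(A'',B)$ into $C$, using a signal link for a *$\vee$-join* and an AND gate for a *$\wedge$-join*.

Our network is a sequence of operations that starts and ends with a single ground wire. In each operation, if the incoming ground wires are $\ge0$ then so are the outgoing ones. If the outgoing ground wires are $\le0$ then so are the incoming ones. By induction from both ends, every solution has value 0 on the ground wires of every front.

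So in every solution a cup has at least one high signal, and a cap has at most one. In a join, if $A$ is high then $A'$ is not, so $A''$ is high. Hence $C$ is high whenever $A$ or $B$ is high (for a $\vee$-join), or both are (for a $\wedge$-join).

Conversely, suppose we give the signals 0-1 values so that each cup has exactly one 1, each cap has at most one 1, and each join computes its Boolean function. These values extend to a 0-1 solution. Inside a join we take $A'=1-A$ and $A''=A$.

*The formula.* Draw the incidence graph in the plane with polygonal edges. Bend the edges near each vertex so that they all arrive from below. At a variable, rotate them so that the two occurrences of equal sign arrive leftmost. Starting from a straight-line drawing, this takes a constant number of bends per edge. Perturb the drawing so that all vertices and bends have distinct heights.

Sweep a horizontal line upward, keeping one signal for each crossing with an edge. Perform these operations.

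- At a local minimum of an edge, a cup.
- At a local maximum in the interior of an edge, a cap.
- At a clause with two literals, a cap.
- At a clause with three literals, a $\wedge$-join of the two left signals and then a cap.
- At a variable, a $\vee$-join of the two left signals and then a cap.

The resulting network has polynomial size.

Suppose it has a solution. The local extrema cut an edge into an even number of monotone pieces. Call a piece high if its signal is high at its top. Consecutive pieces meet alternately in cups and caps, starting and ending with a cup. If the first piece is not high then the second is, the third is not, and so on. So every edge is high at one of its ends.

At each clause some edge is not high, so that edge is high at its variable. At a variable, the high edges all belong to occurrences of the same sign. Making those occurrences true satisfies the formula.

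Conversely take a satisfying assignment. Give the pieces of each edge alternating values 0 and 1, with 1 at the variable end exactly when the literal is true. The clause end then gets 1 exactly when the literal is false. Let each join compute its function. Every cup has exactly one 1 and every cap has at most one, so we get a 0-1 solution. □

**Theorem 4.4** *Fix integers $a\ge c$ and $r\ge1$. If $a>-c>0$ and $c$ does not divide $a$, then $\mathrm{UB}(a,c)$ and $\mathrm{EQ}(a,c)$ are NP-complete. In all other cases $\mathrm{UB}(a,c)$ is solvable in polynomial time.*

**Proof:** Section 2 gives the algorithms. Both problems are clearly in NP. In the hard case $\beta\ge2$, and Lemmas 4.2 and 4.3 reduce planar satisfiability to $\mathrm{UB}(\alpha,-\beta)$. By Lemma 4.1 the same instances work for $\mathrm{EQ}(\alpha,-\beta)$. Multiplying the bounds by $\gcd(a,c)$ restores the original coefficients. □

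**Corollary 4.5** *Fix integers $0<q<p$ such that neither $q$ nor $p-q$ divides $p$, and fix $r\ge1$. Consider leagues in which every two teams meet $r$ times, with $p$ points for a win, $q$ for a draw and none for a loss. It is NP-complete to decide whether a given list is the list of point totals of such a league.*

**Proof:** The problem is equivalent to $\mathrm{EQ}(p-q,-q)$. Negating the scores and reversing all edges shows that it is also equivalent to $\mathrm{EQ}(q,q-p)$. Neither of $q$ and $p-q$ divides the other, so Theorem 4.4 applies to one of these two forms. □

Every partial orientation of a simple complete graph is the majority relation of some election [18]. So the corollary with $r=1$ also shows that recognizing Copeland score vectors is NP-complete, when a tie is worth $q/p$ of a victory for such $p$ and $q$.
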